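# SEQUENTIAL CRITERIA FOR THE CORRELATION FUNCTION OF A STATIONARY GAUSSIAN PROCESS AND THE ZEROS OF BROWNIAN MOTION

Claude

*Autonomous unpublished manuscript*

UDC 519.21

**Abstract.** We consider sequential criteria, possibly randomized, for the hypothesis that the correlation function of a real, centered, mean-square continuous stationary Gaussian process equals $\rho_0$ on an interval of lags. The error of the first kind must not exceed $\gamma$, whatever the spectral measure. Assuming that $\rho_0$ admits a spectral density bounded below by $c(1+\lambda^2)^{-m}$, we find the supremum of the power that can be guaranteed against the ergodic processes whose correlation functions on this interval lie in a given Borel set. It equals $\min\{1,\gamma/h\}$, where $h$ is the probability that Brownian motion vanishes at some time $z>0$ for which $\rho_0-z$ is one of these correlation functions. We also construct a confidence band valid for all spectral measures and all observation times. If the spectral density satisfies $\int f^2\ln^\kappa(e+|\lambda|)\,d\lambda<\infty$ for a preassigned $\kappa>1$, the half-width of the band obeys the same iterated logarithm bound, with the same constant, as the actual error of the correlogram.

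*2020 Mathematics Subject Classification.* Primary 60G15, 62L10; Secondary 60G17, 62M07.

*Key words and phrases.* Correlograms, square-Gaussian processes, tests of power one, confidence sequences, zeros of Brownian motion.

## 1. Introduction

The deviation of the correlogram $\hat\rho_T$ of a stationary Gaussian process from its correlation function $\rho$ has mostly been studied for one observation time $T$. Buldygin and Zayats [2] proved asymptotic normality in the space of continuous functions. Inequalities and criteria based on square-Gaussian processes are given by Buldygin and Kozachenko [3] and by Kozachenko and Troshki [4].

Kozachenko and Fedoryanich [1] estimated the deviation for all large $T$ at once. They obtained the rate $T^{-1/2}(\ln T)^{2+\varepsilon}$ under the condition $\int f^2\ln^{4+\varepsilon}(1+|\lambda|)\,d\lambda<\infty$, and derived a criterion for the hypothesis
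$$H:\quad \rho(\tau)=\rho_0(\tau)\ \text{ for } a\le\tau\le b .$$
Their threshold depends on the spectral density $f$, which $H$ does not determine. The error of the second kind is discussed only in their concluding remarks. This raises the question of how small that error can be if the error of the first kind is controlled under $H$ alone.

Open-ended tests of power one are surveyed by Robbins [5]. For independent identically distributed observations, Ram and Ramdas [6] and Ramdas [7] found general conditions for their existence. Ryabko [8] treated ergodic processes on a finite alphabet, with the level controlled at each sample size separately. Ge and Liu [9] and Kutta and Shao [10] developed time-uniform inference for time series under restrictions on the dependence. Pötscher [11] showed that, without strong restrictions, confidence sets for a value of the spectral density are almost uninformative.

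We answer the question above in Theorem 4.1, for ergodic alternatives and for every $\rho_0$ that admits a spectral density with a polynomial lower bound. Only the alternatives $\rho_0-c$ with a constant $c>0$ matter. Without them, power one is attainable at every level. With all of them, no criterion guarantees more power than one that ignores the data. In between, the answer is a hitting probability for the zero set of Brownian motion. We know of no earlier result of this kind.

The reason is as follows. On $[0,T]$, the frequencies below $1/T$ look like a random constant. As $T$ grows, this constant runs backwards along a Brownian path, and at a zero of the path the corresponding spectral mass is invisible. Near any other frequency the path is planar and misses the origin. Sections 2 and 3 show that nothing else can be hidden. Section 4 shows that no criterion can avoid the zeros. In Section 5 we show that a condition weaker than that of [1] removes the obstruction.

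## 2. Estimates for the Fourier transform of a trajectory that are uniform in the observation time

**Definition 2.1.** We denote by $\mathcal G$ the class of real, centered, measurable, mean-square continuous stationary Gaussian processes with positive variance.

For $\xi\in\mathcal G$ write
$$\xi(t)=\int e^{i\lambda t}Z(d\lambda),\qquad \rho(\tau)=\int e^{i\lambda\tau}F(d\lambda),$$
$$\hat\rho_T(\tau)=\frac1T\int_0^T\xi(t+\tau)\xi(t)\,dt,\qquad X_T=\hat\rho_T-\rho .$$
The process is ergodic if and only if $F$ has no atoms. Trajectories are regarded as elements of $L_{2,\mathrm{loc}}$. The numbers $0\le a\le b$ are fixed, and $\|\cdot\|$ is the uniform norm on $[a,b]$. The constant $C$ may change from line to line.

We use the following standard facts. Let $G$ be a centered Gaussian vector in a separable Hilbert space. Then $\mathsf E|G|^4\le3(\mathsf E|G|^2)^2$. For every continuous seminorm $p$,
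$$\mathsf P\{p(G)\le x\}\le C_0\,x\,(\mathsf Ep^2(G))^{-1/2},\tag{1}$$
where $C_0$ is absolute. This follows from the dilation inequality in [12] and the equivalence of the median and the moments of $p(G)$ [13, Chapter 3].

If $(Y_i)$ is a stationary sequence and $Y^*=\sup_n|n^{-1}\sum_{i<n}Y_i|$, then the maximal ergodic inequalities give
$$\mathsf P\{Y^*>x\}\le \mathsf E|Y_0|/x,\qquad \mathsf E(Y^*)^2\le4\mathsf EY_0^2.\tag{2}$$

Put $D(x)=(e^{ix}-1)/(ix)$. Then $|D(x)|\le\min\{1,2/|x|\}$ and $|D(x)-1|\le|x|/2$, while $|D(x)|^2\ge1/2$ for $|x|\le1$. The Isserlis formula gives
$$\mathsf EX_T^2(\tau)\le2\iint|D(T(\lambda-\mu))|^2F(d\lambda)F(d\mu).\tag{3}$$

For $k\ge0$ let
$$J_k(\lambda)=2^{-k}\int_0^{2^k}\xi(t)e^{-i\lambda t}dt=\int D(2^k(\mu-\lambda))Z(d\mu),\qquad M_k=\sup_\lambda|J_k(\lambda)|,$$
$$I_k(\lambda)=[\lambda-2^{-k},\lambda+2^{-k}],\qquad d_k(\lambda)=\int\min\Big\{2^k|\mu-\lambda|,\frac1{2^k|\mu-\lambda|}\Big\}^2F(d\mu).$$
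Summing geometric series and using the properties of $D$, we obtain
$$\sum_kd_k(\lambda)\le3\rho(0),\qquad \mathsf E|J_k(\lambda)-Z(I_k(\lambda))|^2\le4d_k(\lambda),\qquad \mathsf E|J_k(\lambda)|^2\ge\tfrac12F(I_k(\lambda)).\tag{4}$$

**Lemma 2.1.** *If $\xi\in\mathcal G$ is ergodic, then $\liminf_kM_k=0$ almost surely.*

*Proof.* Let $T=2^k$ and $R(u)=T^{-1}\int_0^{T-|u|}\xi(t)\xi(t+|u|)\,dt$. Then $|J_k(\lambda)|^2=T^{-1}\int_{-T}^TR(u)e^{-i\lambda u}du$. The Cauchy–Schwarz inequality and the Plancherel theorem give
$$\mathsf EM_k^4\le\frac T\pi\int\mathsf E|J_k|^4d\lambda\le\frac{3T}\pi\int(\mathsf E|J_k|^2)^2d\lambda\le\frac6T\int_{-T}^T\rho^2(u)\,du .$$
The right-hand side tends to zero by Wiener's lemma. $\square$

**Lemma 2.2.** *For all $L,\eta,\varepsilon>0$ there is $\delta>0$ with the following property. Let $\rho(0)\le L$, $j\ge0$, and $q_k=\sup_{\lambda>2^{-j}}F(I_k(\lambda))$. Then*
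$$\mathsf P\{M_k\le\delta\text{ for some }k\ge j\text{ with }q_k>\eta\}\le\varepsilon .$$

*Proof.* The sequence $q_k$ does not increase. It is therefore enough to bound $\mathsf P\{\min_{j\le k\le n}|J_k(\lambda)|\le\delta\}$ uniformly over $n\ge j$ and $\lambda>2^{-j}$ with $F(I_n(\lambda))>\eta$.

The intervals $I_k(\lambda)$, $j\le k\le n$, are nested and lie in $(0,\infty)$. Hence the variables $Z(I_k(\lambda))$ have the joint law of $W(F(I_k(\lambda)))$, where $W$ is a complex Brownian motion with $\mathsf E|W(t)|^2=t$.

Take $0<u<1$ and $\delta=u^6$. At most $3L/u^5$ indices have $d_k(\lambda)>u^5$. For each of them, (1) and (4) give $\mathsf P\{|J_k(\lambda)|\le\delta\}\le C\delta/\sqrt\eta$. Summing over the other indices,
$$\sum\mathsf P\{|J_k(\lambda)-Z(I_k(\lambda))|>u\}\le48u^{-4}\sum d_k^2(\lambda)\le144Lu .$$
The probability in question is thus at most
$$CLu(1+\eta^{-1/2})+\mathsf P\Big\{\min_{\eta\le t\le L}|W(t)|\le2u\Big\}.$$
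This tends to zero with $u$, since $W$ almost surely does not return to the origin. $\square$

## 3. The deviation between the correlogram and the correlation function at a stopping time

Put $c_k=F(I_k(0))$, $I_\infty(0)=\{0\}$, and $c_\infty=F(\{0\})$. The variables $Z(I_k(0))$ are real and have covariances $\min\{c_j,c_k\}$. After enlarging the probability space, we can thus find a standard Brownian motion $B$ such that
$$Z(I_k(0))=B(c_k),\qquad 0\le k\le\infty .$$
We fix one such $B$ for each process and put $\mathcal Z=\{z\ge0:B(z)=0\}$.

**Lemma 3.1.** *Let $L,\varepsilon>0$ and let $\Theta\subset[0,b]$ be finite. There are $\delta>0$ and $k_0$ such that, for every $\xi\in\mathcal G$ with $\rho(0)\le L$, the following holds with probability at least $1-\varepsilon$. For every $k\ge k_0$ with $M_k\le\delta$ there is $z\in\mathcal Z$ for which*
$$\max_{\tau\in\Theta}|\rho(\tau)-\hat\rho_{2^k}(\tau)-z|\le\varepsilon .$$

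*Proof.* Let $0<u<1$ and $2^{k_0}\ge(b+2)/u$. Choose $\delta\le u^9$ so that Lemma 2.2 holds with $u^{14}$ and $u^6$ in place of $\eta$ and $\varepsilon$. Call $k\ge k_0$ *quiet* if $M_k\le\delta$. The constants below depend only on $L$ and $\Theta$.

Divide the integers $k\ge k_0$ into blocks according to the value of $\lfloor c_k/u^5\rfloor$. There are at most $Cu^{-5}$ blocks, each consisting of consecutive integers. For a block with first element $j$ and supremum $j'\le\infty$, write $\xi=\xi_1+\xi_2+\xi_3$. The three terms contain the frequencies in
$$\mathbb R\setminus I_j(0),\qquad I_j(0)\setminus I_{j'}(0),\qquad I_{j'}(0),$$
respectively. Then $\mathsf E\xi_2^2(t)\le u^5$ and $\xi_3(0)=B(c_{j'})$. In each of the next three steps we discard an event of probability at most $Cu$.

*Step 1: the term $\xi_3$.* Write $d_k=d_k(0)$. At most $3L/u^5$ indices have $d_k>u^5$. Since $d_k\le C\sup_\lambda F(I_k(\lambda))$, each of them is quiet with probability at most $C\delta u^{-5/2}$, by (1) and (4). We may thus assume that none of them is quiet.

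If $k$ belongs to the block, then $\mathsf E\xi_3'(t)^2\le4^{-k}d_k$. Therefore
$$\Delta_k=\sup_{0\le t\le2^{k+1}}|\xi_3(t)-\xi_3(0)|+|J_k(0)-B(c_k)|$$
satisfies $\mathsf E\Delta_k^4\le Cd_k^2$. The sum of $d_k^2$ over the indices with $d_k\le u^5$ is at most $3Lu^5$. So we may assume that $\Delta_k\le u$ for all these indices. We may also assume that $|B(c)-B(c')|\le u$ whenever $c,c'\in[0,L]$ and $|c-c'|\le u^5$. Every quiet $k$ then satisfies
$$|B(c_k)|\le2u,\qquad \sup_{0\le t\le2^{k+1}}|\xi_3(t)|\le4u.\tag{5}$$

*Step 2: the term $\xi_2$.* By (2),
$$\mathsf P\Big\{\sup_n\frac1n\int_0^n\xi_2^2\,dt>u^2\Big\}\le12u^6,\qquad \mathsf P\Big\{\sup_n\frac1n\int_0^n\xi^2dt>\frac1u\Big\}\le Lu .$$
Discard the first event for every block, and the second one once. For every quiet $k$, (5) and the Cauchy–Schwarz inequality now show that the correlograms of $\xi$ and $\xi_1$ at time $2^k$ differ by at most $C\sqrt u$ on $[0,b]$.

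*Step 3: the term $\xi_1$.* Apply Lemma 2.2 to the first element $j$ of each block. We may then assume that every quiet $k$ in the block has $q_k\le u^{14}$. Let $k_1$ be the least index $k\ge j$ with $q_k\le u^{14}$. It is nonrandom, and if it does not exist, the block has no quiet index.

The spectral measure of $\xi_1$ gives mass at most $2u^{14}$ to every interval of length $2^{-k_1}$. Let $X^{(1)}$ be the error of the correlogram of $\xi_1$. By (3), $\mathsf E|X^{(1)}_{2^{k_1}}(\tau)|\le Cu^7$. For $k\ge k_1$, the variable $X^{(1)}_{2^k}(\tau)$ is an average of consecutive shifts of $X^{(1)}_{2^{k_1}}(\tau)$. Hence (2) gives
$$\mathsf P\Big\{\sup_{k\ge k_1}\max_{\tau\in\Theta}|X^{(1)}_{2^k}(\tau)|>u\Big\}\le Cu^6 .$$
Discard this event for every block.

*Conclusion.* The correlation functions of $\xi$ and $\xi_1$ differ by $\int_{I_j(0)}\cos\lambda\tau\,F(d\lambda)$. For $k$ in the block and $\tau\le b$, this is within $Lu^2+u^5$ of $c_k$. Thus, with probability at least $1-Cu$, every quiet $k$ satisfies
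$$\max_{\tau\in\Theta}|\rho(\tau)-\hat\rho_{2^k}(\tau)-c_k|\le C\sqrt u,\qquad |B(c_k)|\le2u .$$

Finally, consider the event that $|B(c)|\le2u$ for some $c\in[0,L]$ with $\operatorname{dist}(c,\mathcal Z)\ge\varepsilon/2$. Its probability does not depend on $F$. By compactness the event decreases to the empty set as $u\downarrow0$. It remains to take $u$ small. $\square$

**Definition 3.1.** A *stopping time* is a measurable function $\sigma$ of the trajectory, with values in $(0,\infty]$, such that the event $\{\sigma\le T\}$ is determined by the trajectory on $[0,T+b]$.

**Theorem 3.1.** *For every $\varepsilon\in(0,1)$ there is an integer-valued stopping time $\sigma\ge1/\varepsilon$, the same for all processes, which is almost surely finite for every ergodic $\xi\in\mathcal G$ and satisfies*
$$\mathsf P\Big\{\sigma<\infty,\ \min_{z\in\mathcal Z}\ \sup_{0\le\tau\le b}|\rho(\tau)-\hat\rho_\sigma(\tau)-z|>\varepsilon\Big\}\le\varepsilon\qquad\text{for every }\xi\in\mathcal G .$$

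*Proof.* We use the trajectory on $[0,2]$ to choose $L$ and $\Theta$ in Lemma 3.1. Consider the seminorms
$$p_0^2(x)=\int_0^1x^2dt,\qquad p_n^2(x)=\sup_{0\le s\le1/n}\int_0^1(x(t+s)-x(t))^2dt,\quad n\ge1 .$$
As $n\to\infty$, $p_n(\xi)$ decreases to zero, and so does $\mathsf Ep_n^2(\xi)$. For integers $T\ge1$ and $\tau,\tau'\in[0,b]$ with $|\tau-\tau'|\le1/n$,
$$|\hat\rho_T(\tau)-\hat\rho_T(\tau')|^2\le\frac1T\sum_{0\le i<T}p_0^2(\xi(\cdot+i))\cdot\frac1T\sum_{0\le i<T+\lceil b\rceil}p_n^2(\xi(\cdot+i)),$$
and $|\rho(\tau)-\rho(\tau')|^2\le\rho(0)\mathsf Ep_n^2(\xi)$. By (2), for every integer $L\ge1$ there is thus $\theta_L>0$ with the following property. If $\rho(0)\le L$ and $\mathsf Ep_n^2(\xi)\le\theta_L$, then, with probability at least $1-\varepsilon2^{-L-2}$,
$$|X_T(\tau)-X_T(\tau')|\le\varepsilon/2\quad\text{for all such }T,\tau,\tau'.\tag{6}$$

Let $n_L$ be the least $n\ge1$ with $\mathsf Ep_n^2(\xi)\le\theta_L$. Let $\hat n_L$ be the least $n\ge1$ with $C_0p_n(\xi)\le\varepsilon2^{-L-2}\theta_L^{1/2}$, and let $\hat L$ be the least positive integer not smaller than $(4C_0p_0(\xi)/\varepsilon)^2$. Applying (1) to $p_0$, and to $p_{n_L-1}$ when $n_L>1$, we get
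$$\mathsf P\{\hat L<\rho(0)\}\le\varepsilon/4,\qquad \mathsf P\{\hat n_L<n_L\}\le\varepsilon2^{-L-2}.$$

Let $\delta(L,n)$ and $k_0(L,n)$ be given by Lemma 3.1 for $\Theta=[0,b]\cap n^{-1}\mathbb Z$, with $\varepsilon2^{-L-n-2}$ in place of $\varepsilon$. We may assume that $2^{k_0}\ge2/\varepsilon$. Put $\hat n=\hat n_{\hat L}$ and
$$\sigma=\inf\{2^k:\ k\ge k_0(\hat L,\hat n),\ M_k\le\delta(\hat L,\hat n)\}.$$
By Lemma 2.1, $\sigma$ is almost surely finite for ergodic processes.

Now fix $\xi\in\mathcal G$. Outside an event of probability at most $\varepsilon$, we have $\hat L\ge\rho(0)$, and the following hold for all integers $L\ge\rho(0)$:

- $\hat n_L\ge n_L$;
- inequality (6) with $n=n_L$;
- the conclusion of Lemma 3.1 for every pair $(L,n)$.

Together these give the assertion. $\square$

**Remark 3.1.** The constant $z$ cancels in the difference $\rho(0)-\rho(\tau)$. So this function can be estimated uniformly on $[0,b]$, with prescribed accuracy and reliability, by one rule that stops for every ergodic process in $\mathcal G$.

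## 4. The best power of a sequential criterion

**Definition 4.1.** A *criterion* is a stopping time $\sigma$, which may also depend on a random variable independent of $\xi$. It rejects $H$ if $\sigma<\infty$. It has *level* $\gamma$ if $\mathsf P\{\sigma<\infty\}\le\gamma$ for every $\xi\in\mathcal G$ satisfying $H$.

We assume the following condition.

**(R)** *The function $\rho_0$ is the restriction to $[a,b]$ of a correlation function with a spectral density $f_0(\lambda)\ge c(1+\lambda^2)^{-m}$, for some $c>0$ and some integer $m\ge1$.*

For example, (R) holds for every rational spectral density without real zeros.

Let $c^*$ be the supremum of those $c\ge0$ for which $\rho_0-c$ is the restriction to $[a,b]$ of a continuous correlation function. Fix a smooth even function $\chi$ with compact support that equals 1 on $[-b,b]$. Subtracting a small multiple of $\chi$ from the correlation function in (R) shows that $c^*>0$. If $a>0$, then $c^*=\infty$. Indeed, any multiple of $\chi$ can be subtracted after adding a large multiple of $(1-|\tau|/a)_+e^{-|\tau|}$.

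Let $\mathcal A\subset C[a,b]\setminus\{\rho_0\}$ be a Borel set. The *alternatives* are the ergodic processes in $\mathcal G$ with $\rho|_{[a,b]}\in\mathcal A$. Put
$$\Pi(\gamma,\mathcal A)=\sup_{\sigma\text{ of level }\gamma}\ \inf_{\text{alternatives}}\mathsf P\{\sigma<\infty\},\qquad \Gamma=\{c\in(0,c^*):\rho_0-c\in\mathcal A\},$$
where an empty infimum equals 1.

For a Borel set $Q\subset(0,\infty)$, let $h(Q)$ be the probability that a standard Brownian motion has a zero in $Q$. By the Choquet capacitability theorem (see [14, Chapter 1]), $h(Q)$ is the supremum of $h$ over compact subsets of $Q$. It is also the infimum of $h$ over open sets containing $Q$.

**Theorem 4.1.** *If* (R) *holds and $0<\gamma<1$, then*
$$\Pi(\gamma,\mathcal A)=\min\Big\{1,\frac\gamma{h(\Gamma)}\Big\},$$
*where $\gamma/0=\infty$. If $\gamma>h(\Gamma)$, there is a nonrandomized criterion of level $\gamma$ that rejects $H$ almost surely under every alternative.*

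The supremum is approached by the following rule.

**Criterion 4.1.** Given $\varepsilon\in(0,1)$, choose an open set $O\subset(0,\infty)$ with $h(O)\le h(\Gamma)+\varepsilon$ that contains $\Gamma$, and also $c^*$ if $c^*<\infty$. Let $\sigma_n$ be the stopping time of Theorem 3.1 for $\varepsilon_n=\varepsilon2^{-n}$, $n\ge1$. Reject $H$ at the earliest finite $\sigma_n$ for which
$$\|\rho_0-\hat\rho_{\sigma_n}-z\|>\varepsilon_n\quad\text{for all }z\in[0,\infty)\setminus O .$$

For the converse we need a lemma. Put $g(\tau)=e^{-\tau^2/2}$. By the *density* of a Schwartz function $y$ we mean the function $\varphi$, possibly signed, for which $y(\tau)=\int e^{i\lambda\tau}\varphi(\lambda)\,d\lambda$.

**Lemma 4.1.** *If* (R) *holds and $0<v<c^*$, then $\rho_0-v$ satisfies* (R) *with the same $m$.*

*Proof.* Choose $v'>v$ and a continuous correlation function $R$ equal to $\rho_0-v'$ on $[a,b]$. With $\theta=v/v'$ we have $\rho_0-v=\theta R+(1-\theta)\rho_0$ on $[a,b]$.

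Write $R=\sum_{j\ge1}R_j$, where $R_j$ contains the frequencies $j-1\le|\lambda|<j$. On $[-b,b]$,
$$R_j(\tau)=R_j(\tau)g(r_j\tau)+R_j(\tau)(1-g(r_j\tau))\chi(\tau).$$
The first term is a correlation function with a spectral density. The second tends to zero in the Schwartz space as $r_j\to0$. Choose $r_j$ so that its density is at most $2^{-j-1}(1-\theta)c(1+\lambda^2)^{-m}$ in absolute value. Multiply all these densities by $\theta$ and add them to $(1-\theta)f_0$. The sum is the required spectral density. $\square$

*Proof of Theorem 4.1.* **The lower bound for $\Pi$.** Let $H$ hold. The exceptional events of Theorem 3.1 have total probability at most $\varepsilon$. Outside them, Criterion 4.1 rejects only if $\mathcal Z$ meets $O$. Its level is thus at most $h(\Gamma)+2\varepsilon$.

Under an alternative, $\rho_0-\rho$ is not a constant from the closed set $[0,\infty)\setminus O$. It therefore has a positive distance from these constants. All $\sigma_n$ are finite and $\sigma_n\to\infty$, so $\|\hat\rho_{\sigma_n}-\rho\|\to0$ by the ergodic theorem in $C[a,b]$. Hence $H$ is rejected almost surely.

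Use this criterion with probability $\min\{1,\gamma/(h(\Gamma)+2\varepsilon)\}$, and otherwise never reject. Letting $\varepsilon\to0$ gives the lower bound. Taking $2\varepsilon<\gamma-h(\Gamma)$ gives the last assertion of the theorem.

**The upper bound for $\Pi$.** Let a criterion of level $\gamma$ have power greater than $\beta>0$ under every alternative. It suffices to prove that $\gamma\ge\beta h(Q)$ for every nonempty compact set $Q\subset\Gamma$.

Fix $v\in(\max Q,c^*)$ and put $S=v-Q\subset(0,v)$. Let $\Phi_k(x)$ be the conditional probability, given the trajectory $x$, that $\sigma+b\le k$. It depends only on the restriction of $x$ to $[0,k]$, and it increases with $k$.

*Step 1: a family of processes.* By Lemma 4.1, $\rho_0-v$ admits a spectral density $f_*\ge2c_*(1+\lambda^2)^{-m}$ with $c_*>0$. Put $\omega(\lambda)=c_*(1+\lambda^2)^{-m-1}$.

The functions $r^{-2}(1-g(r\tau))\chi(\tau)$, $0<r\le1$, are bounded in the Schwartz space. Hence the density $\varphi_r$ of $(1-g(r\tau))\chi(\tau)$ satisfies $v|\varphi_r|\le r\omega$ for all sufficiently small $r$. Fix such a small $r$ and put $r_k=r2^{-k}$. The constants below do not depend on $r$.

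Let $\alpha=(\alpha_k)_{k\ge1}$ be nonnegative numbers with partial sums $s_k$ and sum $s\le v$. Put
$$\xi^\alpha=\zeta_0+\sum_{k\ge1}\xi_k,\qquad \xi_k(t)=\sqrt{\alpha_k}\,\eta_k(r_kt)+\zeta_k(t).$$
Here $\eta_k$ and $\zeta_k$ are independent centered stationary Gaussian processes such that:

- $\eta_k$ has correlation function $g$;
- $\zeta_0$ has spectral density $f_*-r\omega\ge c_*(1+\lambda^2)^{-m}$;
- $\zeta_k$, $k\ge1$, has spectral density $r_k\omega+\alpha_k\varphi_{r_k}\in[0,2r_k\omega]$.

The process $\xi^\alpha$ has a spectral density and is therefore ergodic. On $[0,b]$ we have $g(r_k\tau)+(1-g(r_k\tau))\chi(\tau)=1$, and $\sum r_k=r$. So the correlation function of $\xi^\alpha$ on $[a,b]$ is $\rho_0-(v-s)$. Thus $\xi^\alpha$ satisfies $H$ if $s=v$, and it is an alternative if $s\in S$.

*Step 2: freezing the slow terms.* Let
$$\xi^{\alpha,k}=\zeta_0+\sum_{j\le k}\xi_j+\sum_{j>k}\sqrt{\alpha_j}\,\eta_j(0).$$
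The difference $\xi^\alpha-\xi^{\alpha,k}$ is the sum over $j>k$ of the independent terms $\sqrt{\alpha_j}(\eta_j(r_jt)-\eta_j(0))+\zeta_j(t)$. Since $\int\lambda^{2m}\omega\,d\lambda<\infty$, its Sobolev norm satisfies
$$\mathsf E\|\xi^\alpha-\xi^{\alpha,k}\|^2_{W_2^m[0,k]}\le Ck^3r2^{-k}.$$

A function $y\in W_2^m[0,k]$ extends to $\mathbb R$ with a comparable norm, uniformly in $k\ge1$. By the lower bound for the spectral density of $\zeta_0$, the Cameron–Martin norm of $y$ is at most $C\|y\|_{W_2^m[0,k]}$. The same bound then holds for the total variation distance between the laws of $\zeta_0$ and $\zeta_0+y$ on $[0,k]$.

Let $\mathcal F$ be any $\sigma$-algebra that is independent of $\zeta_0$ and makes all the other components measurable. Conditioning on $\mathcal F$, we obtain
$$\big|\mathsf E\big[(\Phi_k(\xi^\alpha)-\Phi_k(\xi^{\alpha,k}))\mathbf 1_A\big]\big|\le e_k:=C(rk^32^{-k})^{1/2},\qquad A\in\mathcal F.\tag{7}$$

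The law of $\xi^{\alpha,k}$ depends only on $\alpha_1,\dots,\alpha_k$ and $s$. With $N$ an independent standard normal variable, put
$$\pi_k(s)=\mathsf E\Phi_k(\xi^{\alpha,k})=\mathsf E\Phi_k\Big(\zeta_0+\sum_{j\le k}\xi_j+\sqrt{s-s_k}\,N\Big).$$
This function is continuous for $s>s_k$, since the normal law is continuous in total variation as a function of a positive variance.

*Step 3: the choice of the weights.* We construct $0=s_0<s_1<\cdots$ together with the open sets
$$U_n=\bigcup_{1\le k\le n}\{s\in(s_k,v):\pi_k(s)>\beta\},\qquad U_0=\varnothing .$$
The set $U_n$ depends only on $s_1,\dots,s_n$. If $S\subset U_n$, we stop. Otherwise we put
$$t_n=\min(S\setminus U_n),\qquad s_{n+1}=(s_n+t_n)/2 .$$
The numbers $t_n$ do not decrease, so $s_n<t_n$ by induction. This rule is modeled on the construction of a Martin-Löf random number as the leftmost point not covered by a test; see [15].

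Suppose that the construction never stops. Then $t_n\uparrow t\in S$, and also $s_n\uparrow t$ with $s_n<t$. The weights $\alpha_n=s_n-s_{n-1}$ define an alternative, so $\lim_k\mathsf E\Phi_k(\xi^\alpha)>\beta$. By (7), $\pi_k(t)>\beta$ for some $k$, that is, $t\in U_k$. But $U_k$ is open and contains no $t_n$ with $n\ge k$. This is a contradiction. Hence $S\subset U_n$ for some $n$.

*Step 4: a process satisfying $H$.* Put $\alpha_j=s_j-s_{j-1}$ for $j\le n+1$, where $s_{n+1}=v$, and put $\alpha_j=0$ for $j>n+1$. Then $\xi^\alpha$ satisfies $H$. Realize it so that
$$\sqrt{\alpha_j}\,\eta_j(0)=W(v-s_{j-1})-W(v-s_j),\qquad j\le n+1 .$$
Here $W$ is a standard real Brownian motion independent of all the processes $\zeta_j$ and $\eta_j-g\,\eta_j(0)$. The frozen sum in $\xi^{\alpha,k}$ is then $W(v-s_k)$.

Let $\vartheta$ be the first zero of $W$ in $Q$, so that $\mathsf P\{\vartheta<\infty\}=h(Q)$. On this event $v-\vartheta\in S\subset U_n$. Let $k(\vartheta)$ be the least $k\le n$ such that $v-\vartheta>s_k$ and $\pi_k(v-\vartheta)>\beta$.

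For $k=k(\vartheta)$, the process $\xi^{\alpha,k}$ depends on $W$ only through its values at $v-s_0,\dots,v-s_k$. All these times exceed $\vartheta$. We apply the strong Markov property and use $W(\vartheta)=0$. Given $\vartheta$, the increments with $j\le k$ and the value $W(v-s_k)$ are independent centered normal variables with variances $\alpha_j$ and $v-\vartheta-s_k$. Therefore
$$\mathsf E\big[\Phi_{k(\vartheta)}(\xi^{\alpha,k(\vartheta)})\mid\vartheta\big]=\pi_{k(\vartheta)}(v-\vartheta)>\beta\qquad\text{on }\{\vartheta<\infty\}.$$

Apply (7) to the disjoint events $A_k=\{\vartheta<\infty,\ k(\vartheta)=k\}$. This gives
$$\gamma\ge\mathsf E\Phi_n(\xi^\alpha)\ge\sum_{k\le n}\mathsf E[\Phi_k(\xi^\alpha)\mathbf 1_{A_k}]\ge\beta h(Q)-\sum_ke_k\ge\beta h(Q)-C\sqrt r .$$
Letting $r\to0$ completes the proof. $\square$

**Remark 4.1.** All processes used in the upper bound have spectral densities, and so they are mixing. The theorem is therefore unchanged if both the hypothesis and the alternatives are restricted to such processes.

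**Corollary 4.1.** *Let* (R) *hold.*

1. *Against all ergodic processes that violate $H$, the best guaranteed power is $\gamma$.*
2. *If the processes with $\rho_0-\rho\equiv c>0$ on $[a,b]$ are excluded, power one is attainable at every level.*
3. *Against the ergodic processes with $\|\rho-\rho_0\|\ge\Delta$, where $0<\Delta<c^*$,*
$$\Pi=\min\Big\{1,\frac{\pi\gamma}{2\arccos\sqrt{\Delta/c^*}}\Big\}.$$
4. *Power one is attainable at every level if $\Gamma$ has Hausdorff dimension less than $1/2$. It is unattainable at small levels if this dimension exceeds $1/2$.*

*Proof.* The first three assertions follow from the arcsine law $h([c,c'])=\frac2\pi\arccos\sqrt{c/c'}$. For the fourth, $h(\Gamma)=0$ if the dimension is less than $1/2$, and $h(\Gamma)>0$ if it is greater [16]. $\square$

**Corollary 4.2.** *Consider statistics $V_T\le\infty$, $T=1,2,\dots$, determined by the trajectory on $[0,T]$, such that*
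$$\mathsf P\{\rho(0)\le V_T\text{ for all }T\}\ge1-\gamma\qquad\text{for every }\xi\in\mathcal G .$$
*If $K>\sin^{-2}(\pi\gamma/2)$, they can be chosen so that $\inf_TV_T\le K\rho(0)$ almost surely for every ergodic $\xi\in\mathcal G$. If $K<\sin^{-2}(\pi\gamma/2)$, this is impossible.*

*Proof.* Take $a=b=0$. We may assume that $K>1$. For every $v>0$, the interval $((1-1/K)v,v]$ contains a Brownian zero with probability $h_K=\frac2\pi\arcsin K^{-1/2}$.

Let $h_K<\gamma$. Take $\sigma_n$ and $\varepsilon_n$ as in Criterion 4.1, with $\varepsilon=\gamma-h_K$, and put
$$V_T=\inf\{K(\hat\rho_{\sigma_n}(0)+\varepsilon_n):\ \sigma_n\le T,\ \hat\rho_{\sigma_n}(0)\ge\varepsilon_n\}.$$
For the indices $n$ used here, the zero $z$ in Theorem 3.1 satisfies $z\le\rho(0)$. With probability at least $1-\gamma$, all these zeros exist and satisfy $z\le(1-1/K)\rho(0)$. In that case $\hat\rho_{\sigma_n}(0)+\varepsilon_n\ge\rho(0)/K$, which proves the coverage. The ergodic theorem gives $\inf_TV_T\le K\rho(0)$.

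Conversely, suppose such statistics are given. Reject the hypothesis $\rho(0)=1$ as soon as $V_T<1$. This criterion has level $\gamma$, and it has power one against the ergodic processes with $\rho(0)<1/K$. Theorem 4.1 gives $\gamma\ge h_K$. $\square$

For $\gamma=0.05$ the critical factor is about 162.

## 5. A confidence band that is valid for every spectral measure

Fix $\kappa>1$ and put
$$\ell(\lambda)=\ln^\kappa(e+|\lambda|),\qquad \psi(T)=\big(T^{-1}\ln\ln(T+16)\big)^{1/2},\quad T\ge1 .$$
The function $\psi$ decreases, and $\ell(\lambda+\mu)\le C\ell(\lambda)(1+|\mu|)^{1/2}$. In Lemmas 5.1 and 5.2 the constants depend only on $b$ and $\kappa$.

For a trajectory $x$, let $\hat\rho_T[x]$ be its correlogram, and let
$$P_T[x](\lambda)=\Big|\frac1T\int_0^{T+b}x(t)e^{-i\lambda t}dt\Big|^2,\qquad N_T[x]=\Big(T\int\ell P_T[x]^2d\lambda\Big)^{1/2}.$$
Put $N_T=N_T[\xi]$ and $\nu_T=(T\int\ell\,(\mathsf EP_T[\xi])^2d\lambda)^{1/2}$. These quantities may be infinite. The functional $N_T[\cdot]^{1/2}$ satisfies the triangle inequality.

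Since $\ell$ is a Muckenhoupt $A_4$ weight, the Hilbert transform is bounded in $L_4(\ell\,d\lambda)$ [17]. Hence
$$N_T[x\mathbf 1_I]\le CN_T[x]\quad\text{for every interval }I.\tag{8}$$

Let $\mathcal B$ be the Cameron–Martin unit ball, consisting of the functions $y(t)=\mathsf E\xi(t)V$ with $\mathsf EV^2\le1$. Borell's inequality [13, Chapter 1] states that if $\mathsf P\{\xi\in\mathcal K\}\ge\Phi(s)$, then $\xi\in\mathcal K+r\mathcal B$ with inner probability at least $\Phi(s+r)$. Here $\Phi$ is the standard normal distribution function.

**Lemma 5.1.** *Let $\xi\in\mathcal G$, $T\ge1$, and $Y_T=\sup_{0<t\le T}(t/T)\|X_t\|$. Then, for $u>0$,*
$$\mathsf EN_T^2\le3\nu_T^2,\qquad \mathsf P\{N_T\le u\}\le C(u/\nu_T)^{1/2},\tag{9}$$
$$\mathsf EY_T\le C\nu_T,\qquad \mathsf P\Big\{\sup_{t\ge T}\|X_t\|>u\Big\}\le C\nu_T/u.\tag{10}$$
*If $\nu_T<\infty$, $y\in\mathcal B$, $r>0$, and $t\le T$, then $N_T[y]\le\nu_T$ and*
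$$\frac tT\|\hat\rho_t[x+ry]-\hat\rho_t[x]\|\le C\nu_T^{1/2}\big(rN_T[x]^{1/2}+r^2N_T[y]^{1/2}\big).\tag{11}$$

*Proof.* The first part of (9) follows from the fourth moment bound. For the second, apply (1) to $p^2(x)=T\int_{-R}^R\ell\,\mathsf EP_T[\xi]\,P_T[x]\,d\lambda$. Use $p^2(\xi)\le(\mathsf Ep^2(\xi))^{1/2}N_T$ and let $R\to\infty$.

Divide the line into cells of length $1/(T+b)$. Let $F_j$ be the mass of the $j$th cell and $\ell_j$ the value of $\ell$ at its left end. On this cell $\mathsf EP_T[\xi]\ge F_j/2$, so $\sum\ell_jF_j^2\le C\nu_T^2$. For $0<\theta\le2$ it follows that
$$\begin{aligned}\theta^2\iint\ell(\lambda)&|D(\theta T(\lambda-\mu))|^2F(d\lambda)F(d\mu)\\&\le C\sum_{i,j}\sqrt{\ell_i\ell_j}\,F_iF_j\,(1+|i-j|)^{1/4}\min\{\theta^2,(1+|i-j|)^{-2}\}\le C\theta^{3/4}\nu_T^2.\end{aligned}\tag{12}$$

Let $\tilde\xi$ be an independent copy of $\xi$, and put $G_I(\tau)=T^{-1}\int_I\xi(s+\tau)\tilde\xi(s)\,ds$. The usual decoupling, by symmetrization and rotation of $(\xi,\tilde\xi)$ through $\pi/4$, gives $\mathsf EY_T\le2\mathsf E\sup_{t\le T}\|G_{[0,t]}\|$.

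Given $\tilde\xi$, the process $G_I$ is stationary Gaussian with spectral measure
$$\mu_I(d\lambda)=\Big|T^{-1}\int_I\tilde\xi(s)e^{i\lambda s}ds\Big|^2F(d\lambda).$$
As in [1], we use $\sin^2(\lambda s/2)\le C\ell(\lambda)/\ell(1/s)$. Since $\kappa>1$, Dudley's entropy bound [13, Chapter 11] shows that the conditional fourth moment of $\|G_I\|$ is at most $C(\int\ell\,d\mu_I)^2$.

By (12) and the fourth moment bound, $\mathsf E\|G_I\|^4\le C\theta^{3/2}\nu_T^4$ if $|I|=\theta T$. The maximum of $\|G_I\|$ over the $2^n$ dyadic subintervals of $[0,T]$ of order $n$ thus has mean at most $C2^{-n/8}\nu_T$. Summing over $n$ proves the first part of (10). The second follows from (2), applied to the shifts of $Y_T$ by multiples of $T$.

If $y\in\mathcal B$, then $P_T[y]\le\mathsf EP_T[\xi]$, whence $N_T[y]\le\nu_T$. Let $I\subset[0,T+b]$ be an interval with $|I|\le T$, and let $R$ be the autocorrelation of $x\mathbf 1_I$. Then
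$$\Big|\frac1T\int_Ix(s)y(s\pm\tau)\,ds\Big|^2\le\frac1{T^2}\int_{-T}^T\rho R\,ds\le C\nu_TN_T[x].$$
Indeed, $\int_{-T}^T\rho^2\le CT\nu_T^2$ by (12) with $\theta=2$, and $\int R^2\le CT^3N_T[x]^2$ by (8). Applying this bound to the three terms of $\hat\rho_t[x+ry]-\hat\rho_t[x]$ gives (11). $\square$

The next lemma accepts a proposed band as long as the estimates at different times agree within it. This comparison follows the idea of Lepskii's method [18].

**Lemma 5.2.** *Let $s>0$, $A\ge1$, $0<\varepsilon\le1$, $0<\eta\le1/2$, and $\delta=c\varepsilon^2\eta^3$, where $c=c(b,\kappa)>0$ is sufficiently small. For $T\ge A$, let $\Omega_T$ be the event that*
$$N_t\le\delta s\psi(t)\quad\text{and}\quad\|\hat\rho_t-\hat\rho_{t'}\|\le s\psi(t)+s\psi(t')\qquad\text{for all }t,t'\in[A,T].$$
*Then, for every $\xi\in\mathcal G$,*
$$\mathsf P\{\text{for some }T\ge A,\ \Omega_T\text{ occurs and }\|X_T\|>(1+3\varepsilon)s\psi(T)\}\le2\eta .$$

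*Proof.* By scaling we may take $s=1$. The events $\Omega_T$ decrease, so the union of those with $\mathsf P(\Omega_T)\le\eta$ has probability at most $\eta$. It remains to show that, whenever $\mathsf P(\Omega_T)>\eta$,
$$\mathsf P\{\|X_t\|\le(1+3\varepsilon)\psi(t)\text{ for all }t\in[A,T]\}\ge1-\eta.\tag{13}$$

By (9), $\nu_t\le C\delta\eta^{-2}\psi(t)$ on $[A,T]$. Let $t_0$ be the least point of $[A,T]$ with $\varepsilon\psi(t_0)\le\psi(T)$. By (10), $\sup_{t\ge t_0}\|X_t\|\le\varepsilon\psi(T)$ outside an event of probability at most $C\delta\eta^{-2}\varepsilon^{-2}\le\eta/2$. If $\Omega_T$ also occurs, then for $A\le t<t_0$
$$\|X_t\|\le\psi(t)+\psi(T)+\|X_T\|\le(1+2\varepsilon)\psi(t).$$

Let $\mathcal K$ be the set of trajectories for which $N_t\le\delta\psi(t)$ and $\|X_t\|\le(1+2\varepsilon)\psi(t)$ on $[A,T]$. We have shown that its probability is at least $\eta/2$. By Borell's inequality, $\mathcal K+r\mathcal B$ has probability at least $1-\eta$ for $r=C\eta^{-1/2}$. By (11), adding an element of $r\mathcal B$ to a trajectory in $\mathcal K$ changes $\hat\rho_t$ by at most $C\delta\eta^{-3}\psi(t)\le\varepsilon\psi(t)$. This proves (13). $\square$

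**Lemma 5.3.** *If $\xi\in\mathcal G$ has a spectral density $f$ with $\int\ell f^2d\lambda<\infty$, then almost surely $N_T=O(T^{-1/2})$ and $\|X_T\|=O(\psi(T))$.*

*Proof.* Here constants may depend on $f$. Let $T=2^k$ and $\varphi=\ell^{1/2}f\in L_2$. The function $\ell^{1/2}\mathsf EP_T[\xi]$ is bounded by the convolution of $\varphi$ with $C(1+T|\lambda|)^{-7/4}$. Hence $\nu_T\le CT^{-1/2}$.

Every $y\in\mathcal B$ has the form $\int e^{i\lambda t}v\sqrt f\,d\lambda$ with $\|v\|_2\le1$. Thus $\ell^{1/4}P_T[y]^{1/2}$ is bounded by the convolution of $|v|\sqrt\varphi$ with $C(1+T|\lambda|)^{-7/8}$.

Write $\varphi=\varphi_1+\varphi_2$, where $\varphi_1=\varphi\mathbf 1_{\{\varphi>\sqrt T\}}$. Apply Young's inequality in the form $L_4*L_1\subset L_4$ to the first part, and in the form $L_{8/5}*L_{8/5}\subset L_4$ to the second. We get
$$N_T[y]\le Ca_kT^{-1/2},\qquad a_k=T^{1/2}\|\varphi_1\|_1+T^{-1/4}\|\varphi_2\|_4 .$$
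Summing geometric series under the integral sign shows that $\sum_kT^{1/2}\|\varphi_1\|_1$ and $\sum_kT^{-1}\|\varphi_2\|_4^4$ are at most $C\|\varphi\|_2^2$. Hence $\sum a_k^4<\infty$.

By (9) and (10), $N_T+Y_T\le CT^{-1/2}$ with probability at least $1/2$. Apply Borell's inequality and (11) with $r^2=\min\{4\ln k,a_k^{-1/2}\}$, $k\ge2$. Outside an event of probability at most $e^{-r^2/2}\le k^{-2}+Ca_k^4$,
$$N_T\le CT^{-1/2}(1+r^2a_k)\le CT^{-1/2},\qquad Y_T\le CT^{-1/2}(1+r+r^2a_k^{1/2})\le C\psi(T).$$
The Borel–Cantelli lemma gives these bounds for all large $k$. Intermediate times are covered by (8) and the definition of $Y_T$. $\square$

**Theorem 5.1.** *For all $\gamma\in(0,1)$ and $\kappa>1$ there are statistics $w_T\in(0,\infty]$, determined by the trajectory on $[0,T+b]$, such that*
$$\mathsf P\{\|\hat\rho_T-\rho\|\le w_T\text{ for all }T\ge1\}\ge1-\gamma\qquad\text{for every }\xi\in\mathcal G .$$
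*If $\xi$ has a spectral density with $\int f^2\ln^\kappa(e+|\lambda|)\,d\lambda<\infty$, then almost surely*
$$\limsup_{T\to\infty}\sqrt{\frac T{\ln\ln T}}\,w_T\le\limsup_{T\to\infty}\sqrt{\frac T{\ln\ln T}}\,\|\hat\rho_T-\rho\|<\infty .$$

*Proof.* Let $(s_i)_{i\ge1}$ contain every positive rational number infinitely often. Apply Lemma 5.2 with $s=s_i$, $\varepsilon=1/i$, and $\eta=\gamma2^{-i-1}$. Denote the corresponding $\delta$ by $\delta_i$. Take $A=A_i\ge i$ so large that $it^{-1/2}\le\delta_is_i\psi(t)$ for $t\ge A_i$, and denote the resulting events by $\Omega_T^i$. Put
$$w_T=\inf\{(1+3/i)s_i\psi(T):\ A_i\le T,\ \Omega^i_T\text{ occurs}\}.$$
The first assertion follows by summing the bounds of Lemma 5.2.

Consider a trajectory for which the conclusion of Lemma 5.3 holds, and a rational number $s>\limsup\|X_T\|/\psi(T)$. For all large $i$ with $s_i=s$, the event $\Omega_T^i$ occurs for every $T\ge A_i$. Hence $\limsup w_T/\psi(T)\le s$. $\square$

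## 6. Concluding remarks

Under condition (R), the infimum of the worst-case error of the second kind over ergodic alternatives is $(1-\gamma/h(\Gamma))_+$.

The alternatives responsible for this error do not satisfy the integrability condition of Theorem 5.1. Indeed, the criterion that rejects $H$ when $\|\hat\rho_T-\rho_0\|>w_T$ for some integer $T$ has level $\gamma$ under $H$ alone. It has power one against every process that violates $H$ and satisfies that condition. For $\kappa\le4$ this includes all processes admitted in [1] that violate $H$.

We have not determined whether power one is attained in the boundary case $\gamma=h(\Gamma)$, nor the exact answer when (R) fails. The thresholds and starting times in our constructions are not optimized, and they would need further work before practical use.

## Bibliography

1. Yu. V. Kozachenko and T. V. Fedoryanich, *Estimates for the distribution of the supremum of square-Gaussian stochastic processes defined on noncompact sets*, Theory Probab. Math. Statist. **73** (2006).
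2. V. V. Buldygin and V. V. Zayats, *On asymptotic normality of estimates for correlation functions of stationary Gaussian processes in the space of continuous functions*, Ukrain. Mat. Zh. **47** (1995), 1485–1497.
3. V. V. Buldygin and Yu. V. Kozachenko, *Metric Characterization of Random Variables and Random Processes*, Amer. Math. Soc., 2000.
4. Yu. Kozachenko and V. Troshki, *A criterion for testing hypotheses about the covariance function of a stationary Gaussian stochastic process*, arXiv:1503.05379.
5. H. Robbins, *Statistical methods related to the law of the iterated logarithm*, Ann. Math. Statist. **41** (1970), 1397–1409.
6. A. Ram and A. Ramdas, *Power-one sequential tests for $\mathcal P$ against $\mathcal P^c$*, arXiv:2604.03218.
7. A. Ramdas, *A complete characterization of sequential testability and change detectability in i.i.d. models*, arXiv:2609.05752.
8. D. Ryabko, *A criterion for hypothesis testing for stationary processes*, arXiv:0905.4937.
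9. M. Ge and Y. Liu, *Time-uniform dependent central limit theory*, arXiv:2610.29288.
10. T. Kutta and X. Shao, *Anytime-valid inference for time series via self-normalization*, arXiv:2611.26536.
11. B. M. Pötscher, *Lower risk bounds and properties of confidence sets for ill-posed estimation problems with applications to spectral density and persistence estimation, unit roots, and estimation of long memory parameters*, Econometrica **70** (2002), 1035–1065.
12. R. Latała and K. Oleszkiewicz, *Gaussian measures of dilatations of convex symmetric sets*, Ann. Probab. **27** (1999), 1922–1938.
13. M. Ledoux and M. Talagrand, *Probability in Banach Spaces*, Springer, 1991.
14. I. Molchanov, *Theory of Random Sets*, Springer, 2005.
15. R. G. Downey and D. R. Hirschfeldt, *Algorithmic Randomness and Complexity*, Springer, 2010.
16. J. Hawkes, *On the Hausdorff dimension of the intersection of the range of a stable process with a Borel set*, Z. Wahrsch. Verw. Gebiete **19** (1971), 90–102.
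17. R. Hunt, B. Muckenhoupt, and R. Wheeden, *Weighted norm inequalities for the conjugate function and Hilbert transform*, Trans. Amer. Math. Soc. **176** (1973), 227–251.
18. O. V. Lepskii, *On a problem of adaptive estimation in Gaussian white noise*, Theory Probab. Appl. **35** (1990), 454–466.
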